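# On the possible limits of the Broyden–like matrices and the uniform linear independence of the Broyden–like steps

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask which matrices can be the limit of the Broyden–like matrices if the system $F(u)=0$ and a regular root $\bar u$ are given and only the initial data are free. The updating parameter $\sigma\in(0,2)$ is constant, $F'$ is Hölder continuous at $\bar u$, and we consider nonterminating, q-superlinearly convergent runs. For $\sigma\ne1$ we prove that an invertible matrix $B$ is such a limit if and only if $B-F'(\bar u)$ is singular. Moreover, the normalized steps can asymptotically cycle, up to sign, through any orthonormal system in the kernel of $B-F'(\bar u)$. For Broyden's method, $\sigma=1$, we construct such runs for orthonormal bases of the whole kernel, under a semisimplicity condition on $B$ and a nondegeneracy condition on $F''(\bar u)$. In particular, uniformly linearly independent steps do occur: for every such system if $\sigma\neq1$, and for generic $F''(\bar u)$ if $\sigma=1$. Finally, we show that orthogonality is forced. If $\sigma\ne1$ and any $n$ consecutive steps are uniformly linearly independent, then they are asymptotically orthogonal unless the iterates have an $n$-step q-order larger than one. The exception does not occur for affine $F$.

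**Keywords** Broyden–like method · Broyden's method · limits of quasi-Newton matrices · uniform linear independence · systems of nonlinear equations

**Mathematics Subject Classification (2010)** 49M15 · 65H10 · 90C53

## 1 Introduction

This work concerns an inverse problem for the Broyden–like method. Given $F:\mathbb R^n\to\mathbb R^n$ and a regular root $\bar u$, which limits can the matrices $B_k$ have, and which subspaces $\mathcal S$ can the cluster points of the normalized steps span?

The question is prompted by the high-precision experiments of Mannel [10]. In all of them $\mathcal S$ is a line and the limit differs from $F'(\bar u)$. This led him to suggest that the hypothesis of the classical convergence theorem for $(B_k)$, uniform linear independence of the steps, is violated frequently and possibly always. Our main contributions are

- to determine, for constant $\sigma\neq1$, all pairs of an invertible limit $B$ and a subspace $\mathcal S$ that occur,
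- to determine, for Broyden's method and $F''(\bar u)\ne0$, the closure of the set of limits,
- to show that uniformly linearly independent steps occur for a given $F$, where for $\sigma=1$ we need a generic condition on $F''(\bar u)$,
- to prove, for constant $\sigma\ne1$, a zero–one law for the volume spanned by $n$ consecutive normalized steps. It covers all runs if $F$ is affine, and all but very fast runs in general.

We study the following algorithm, which for $\sigma=1$ is Broyden's method [2].

> **Algorithm BL:** Broyden–like method with constant updating parameter
>
> **Input:** $u^0\in\mathbb R^n$, $B_0\in\mathbb R^{n\times n}$ invertible, $\sigma\in(0,2)$
>
> **for** $k=0,1,2,\ldots$ **do**
> 1. Stop if $F(u^k)=0$.
> 2. Set $s^k:=-B_k^{-1}F(u^k)$, $\;u^{k+1}:=u^k+s^k$, $\;y^k:=F(u^{k+1})-F(u^k)$.
> 3. Set $B_{k+1}:=B_k+\sigma\,(y^k-B_ks^k)(s^k)^T/\|s^k\|^2$.

By a *run* we mean an infinite sequence $(u^k,B_k)$ generated by Algorithm BL for which $(u^k)$ converges q-superlinearly to $\bar u$. We write
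$$\hat s^k:=\frac{s^k}{\|s^k\|},\qquad d_k:=\bigl|\det(\hat s^k,\ldots,\hat s^{k+n-1})\bigr|\in[0,1].$$
The steps are *uniformly linearly independent*, cf. [4, 13], if there are $M\in\mathbb N$ and $c>0$ such that for every large $k$ some $n$ of the vectors $\hat s^k,\ldots,\hat s^{k+M}$ have a determinant of modulus at least $c$. The strongest form of this property is $\liminf_k d_k>0$.

Let us recall what is known. Uniform linear independence implies $B_k\to F'(\bar u)$, by Moré and Trangenstein [13, Theorem 5.7] and Li, Zeng and Zhou [8]. The results on this hypothesis that we know of are all negative. It fails if $B_0$ is exact in a row that belongs to an affine equation [11], and it fails for a class of singular problems [12]. The latter paper also reports that its author knows no example in which it holds. Individual examples with a limit other than $F'(\bar u)$ are classical, see [6, Lemma 8.2.7]. The Dennis–Moré condition [5] yields the necessary condition
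$$\{0\}\ne\mathcal S\subset\ker\bigl(B-F'(\bar u)\bigr)\tag{1}$$
for the limit $B$, cf. [10, Corollary 1 and Lemma 4].

Next we describe the results. Theorem 1 states that for $\sigma\ne1$ and invertible $B$ the condition (1) is also sufficient, whatever the nonlinear part of $F$ is. For Broyden's method this cannot be true, since on affine systems it terminates after at most $2n$ steps [7]. There the second derivative has to sustain the run, and Theorem 2 gives a sufficient condition for this. For $n\geq2$ it yields uniformly linearly independent steps as soon as there is one vector $v$ such that $F''(\bar u)(v,v)$ is not a multiple of $F'(\bar u)v$. Both theorems assert the existence of suitable initial data $(u^0,B_0)$. They say nothing about random initial data, so they do not conflict with the experiments in [10].

The steps that we construct cycle through an orthonormal system. Theorem 3 shows that for $\sigma\neq1$ orthogonality is more than a convenient ansatz. If $F$ is affine, then every run satisfies
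$$\liminf_{k\to\infty}d_k=0\qquad\text{or}\qquad\lim_{k\to\infty}d_k=1 .$$
For nonlinear $F$ the same is true unless $\|u^{k+n}-\bar u\|=O(\|u^k-\bar u\|^{1+\alpha})$, where $\alpha$ is the Hölder exponent of $F'$. This exception cannot be removed.

We close with further related work. Convergence of quasi-Newton matrices to the true derivative can be enforced by changing the algorithm, for instance through Powell's special iterations [15] or through greedy and random update directions [17]. Here the algorithm is left as it is. The order of convergence in Theorem 2 is the classical order of the sequential secant method [14, Section 11.3]. Among our tools are the Lyapunov–Perron construction of stable manifolds and a matrix inequality from [1]. Potential functions of quasi-Newton matrices are a standard device, see [3], although the one in section 4 is a different one.

Section 2 contains preliminaries. In section 3 we construct runs with a prescribed limit, and in section 4 we prove the zero–one law. Section 5 presents two examples and section 6 a summary.

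## 2 Preliminaries

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Lambda_i(A)$ for the singular values of $A$. For positive sequences, $a_k\asymp b_k$ means that $a_k/b_k$ and $b_k/a_k$ are bounded for large $k$. Throughout,
$$q:=1-\sigma\in(-1,1),\qquad f^k:=F(u^k),\qquad E_k:=B_k-F'(\bar u),$$
and $\mathcal S$ is the span of the cluster points of $(\hat s^k)$.

**Definition 1** Let $e^0,\ldots,e^{m-1}$ be orthonormal vectors, extended periodically by $e^{k+m}:=e^k$. A run *cycles through* these vectors if $\min\{\|\hat s^k-e^k\|,\|\hat s^k+e^k\|\}\to0$.

In this case $\mathcal S$ is the span of the $e^k$. If $m=n$, then $d_k\to1$ and the steps are uniformly linearly independent.

### 2.2 The differentiability assumption

**Assumption 1** *The mapping $F:\mathbb R^n\to\mathbb R^n$ is differentiable near $\bar u$, $F(\bar u)=0$, and $F'(\bar u)$ is invertible. There are $L>0$ and $\alpha\in(0,1]$ with $\|F'(u)-F'(\bar u)\|\le L\|u-\bar u\|^\alpha$ for $u$ near $\bar u$.*

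The steps do not change if we replace $F$ by $F'(\bar u)^{-1}F(\bar u+\cdot)$, $u^k$ by $u^k-\bar u$, and $B_k$ by $F'(\bar u)^{-1}B_k$. In all proofs, and in Lemma 2, we therefore assume
$$\bar u=0,\qquad F(u)=u+N(u),\qquad N(u)=O(\|u\|^{1+\alpha}).$$

### 2.3 Auxiliary results

**Lemma 1** *Let Assumption 1 hold. Every run with $B_k\to B$ satisfies (1).*

*Proof* By q-superlinear convergence, $\|u^k\|/\|s^k\|\to1$ and $\|f^k\|/\|s^k\|\to1$. Put $R^k:=(N(u^{k+1})-N(u^k))/\|s^k\|=O(\|s^k\|^\alpha)$. From $B_ks^k=-f^k$ we obtain
$$\frac{f^{k+1}}{\|s^k\|}=R^k-E_k\hat s^k,\qquad E_{k+1}=E_k\bigl(I-\sigma\hat s^k(\hat s^k)^T\bigr)+\sigma R^k(\hat s^k)^T.\tag{2}$$
The first identity shows $E_k\hat s^k\to0$, which gives the inclusion in (1). Cluster points exist because the unit sphere is compact. □

The next lemma allows us to prescribe the limit of the matrices instead of their initial value.

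**Lemma 2** *Let Assumption 1 hold and let $B=I+E$ be invertible. Let $(u^k)$ satisfy $u^k\neq0$, $s^k:=u^{k+1}-u^k\ne0$ and $\sum_k\|u^{k+1}\|/\|u^k\|<\infty$. Put $c_{jk}:=(s^j)^Ts^k/\|s^j\|^2$ and suppose that for all $k$*
$$Es^k+qf^{k+1}+N(u^k)-N(u^{k+1})=\sigma\sum_{j>k}c_{jk}f^{j+1}.\tag{3}$$
*Then the matrices*
$$B_k:=B-\sigma\sum_{j\ge k}f^{j+1}\frac{(s^j)^T}{\|s^j\|^2}$$
*converge to $B$. If they are all invertible, which is true after discarding finitely many terms, then $(u^k,B_k)$ is a run.*

*Proof* The series converges absolutely. Since $s^k+f^k=f^{k+1}+N(u^k)-N(u^{k+1})$, equation (3) says that $B_ks^k=-f^k$. Hence $y^k-B_ks^k=f^{k+1}$, so $B_{k+1}-B_k$ is the update of Algorithm BL. □

We will solve (3) with a special case of the Schauder–Tychonoff theorem [16, Theorem 5.28].

**Lemma 3** *Let $\mathcal K$ be a countable product of nonempty compact convex subsets of finite-dimensional spaces, equipped with the product topology. Then every continuous map from $\mathcal K$ to $\mathcal K$ has a fixed point.*

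In our applications every component of the map is built from continuous operations and from series that converge uniformly on $\mathcal K$. It is therefore continuous, and we only have to verify that $\mathcal K$ is mapped into itself.

The last tool is the exponential metric increasing property [1, Theorems 6.1.4 and 6.1.6].

**Lemma 4** *Let $X,Z$ be symmetric positive definite and let $\mu_1,\dots,\mu_n$ be the eigenvalues of $X^{-1}Z$. Then $\sum_i(\ln\mu_i)^2\ge\|\ln Z-\ln X\|_F^2$.*

## 3 Runs with a prescribed limit

### 3.1 First case: The Broyden–like method with $\sigma\ne1$

We begin with the identity mapping, which will serve as a model.

**Lemma 5** *Let $\sigma\neq1$, let $e^0,\ldots,e^{m-1}$ be an orthonormal basis of $\mathbb R^m$ and put $\lambda:=|q|^{1/m}$. For $F(u)=u$ on $\mathbb R^m$ there is a run that cycles through this basis and satisfies*
$$\frac{\|s^{k+1}\|}{\|s^k\|}\asymp\lambda^k,\qquad\|E_k\|=O(\lambda^k),\qquad\|E_k^{-1}\|=O(\lambda^{-k}).$$

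*Proof* With $u^k=-(I+E_k)s^k$, Algorithm BL is equivalent to
$$E_{k+1}=E_k\bigl(I-\sigma\hat s^k(\hat s^k)^T\bigr),\qquad s^{k+1}=(I+E_{k+1})^{-1}E_ks^k.$$
Write $E_k=\mu G_k$ with a scalar $\mu$, and $s^k=a_kv^k$ with $(e^k)^Tv^k=1$. Then
$$G_{k+1}=G_k\Bigl(I-\sigma\frac{v^k(v^k)^T}{\|v^k\|^2}\Bigr),\qquad v^{k+1}=\frac{(I+\mu G_{k+1})^{-1}G_kv^k}{(e^{k+1})^T(I+\mu G_{k+1})^{-1}G_kv^k},$$
and $a_{k+1}/a_k$ is $\mu$ times the last denominator. Starting at an index divisible by $m$, perform $m$ such steps and then replace $(G,\mu)$ by $(G/q,q\mu)$. This defines a map $(G,v)\mapsto\Psi(G,v,\mu)$.

Let $G_*$ be the cyclic shift, $G_*e^k=e^{k+1}$. If $\mu=0$ and we start from $(G_*,e^0)$, then $v^k=e^k$, all denominators equal one, and step $k$ multiplies the image of $e^k$ by $q$. Hence $\Psi(G_*,e^0,0)=(G_*,e^0)$, and $\Psi$ is smooth near this point. We use $\mu=q^l$ in the $l$-th block of $m$ steps. The deviation $X_l$ of $(G,v)$ from $(G_*,e^0)$ must then satisfy
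$$X_{l+1}=DX_l+g(X_l,q^l),\qquad\|g(X,\mu)\|\le C(\|X\|^2+|\mu|),\tag{4}$$
with a linear map $D$.

Choose $\vartheta\in(|q|,1)$ different from the moduli of the eigenvalues of $D$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the eigenvalues of modulus smaller, respectively larger, than $\vartheta$. On the set of sequences $(X_l)_{l\ge K}$ with $\|X_l\|\le\vartheta^l$ consider the map with components
$$\sum_{j=K}^{l-1}D^{l-1-j}\Pi_-\,g(X_j,q^j)-\sum_{j\ge l}D^{l-1-j}\Pi_+\,g(X_j,q^j),$$
where negative powers of $D$ are taken on the range of $\Pi_+$. The norm of this expression is at most $C(\vartheta^K+(|q|/\vartheta)^K)\vartheta^l$, with $C$ independent of $K$. For large $K$, Lemma 3 provides a fixed point, and a fixed point solves (4).

Thus $v^k-e^k\to0$, the matrices $G_k$ approach a finite set of invertible matrices, and $a_{k+1}/a_k=q^{\lfloor k/m\rfloor}(1+o(1))$. Shifting the index by $Km$ yields the claims. □

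**Theorem 1** *Let Assumption 1 hold and let $\sigma\in(0,2)\setminus\{1\}$. Let $B\in\mathbb R^{n\times n}$ be invertible and let $S\subset\mathbb R^n$ be a subspace of dimension $m$.*

*1) There is a run with $B_k\to B$ and $\mathcal S=S$ if and only if $\{0\}\ne S\subset\ker(B-F'(\bar u))$.*

*2) In this case the run can be chosen to cycle through any given orthonormal basis of $S$ and to satisfy*
$$\|B_{k+1}-B_k\|\asymp|1-\sigma|^{k/m},\qquad\|u^k-\bar u\|=|1-\sigma|^{k^2/(2m)+O(k)}.$$

*Proof* Necessity is Lemma 1, so it suffices to construct the run in 2). Write $B=I+E$, so that $E$ vanishes on $S$.

**Step 1: The unknowns.** Apply Lemma 5 in the space $S$. Denote the resulting iterates, steps and error matrices by $u_*^k$, $p_*^k$ and $A_k^*$, and put $t_k:=\|p_*^k\|$. Then $t_{k+1}/t_k\asymp\lambda^k$ and $t_k=\lambda^{k^2/2+O(k)}$. In particular, every positive power of $t_k$ decays faster than any geometric sequence. Since $A^*_k\to0$, we have
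$$A^*_{k+1}=-\sigma\sum_{j>k}u_*^{j+1}\frac{(p_*^j)^T}{t_j^2},\qquad A^*_{k+1}p_*^k=-qu_*^{k+1}.\tag{5}$$

Let $P$ be the orthogonal projection onto $S$ and let $T:=(I-P)E|_{S^\perp}$. Using Jordan chains for the eigenvalue zero, we decompose $S^\perp=Z_0\oplus Z_1\oplus\dots\oplus Z_n$ so that $T$ maps $Z_0$ bijectively onto itself, $TZ_1=\{0\}$, and $TZ_i\subset Z_{i-1}$ for $i\ge2$. Some summands may be trivial. We denote the components of $z\in S^\perp$ by $z_i$ and set $z_{n+1}:=0$. Fix exponents
$$0<\beta<\beta_0=\beta_1<\beta_2<\dots<\beta_n<\alpha .$$
Let $\mathcal K$ be the set of sequences $(p^k,z^k)_{k\ge K}$ in $S\times S^\perp$ with
$$\|p^k-p_*^k\|\le t_k^{1+\beta},\qquad\|z_i^k\|\le t_k^{1+\beta_i}\quad(0\le i\le n).$$
To each of them we associate $u^k:=z^k-\sum_{j\ge k}p^j$. Then $s^k=p^k+z^{k+1}-z^k$, and
$$u^k=u_*^k+O(t_k^{1+\beta}),\qquad s^k=p_*^k+O(t_k^{1+\beta}).\tag{6}$$
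Here and below, the symbols $O$ and $o$ refer to $k\to\infty$ and are uniform on $\mathcal K$ and in all large $K$. Since $c_{jk}=O(t_k/t_j)$, we have for every $b>0$
$$\sum_{j>k}|c_{jk}|\,t_{j+1}^{1+b}=O\Bigl(t_k\sum_{j>k}\lambda^jt_{j+1}^b\Bigr)=O(t_{k+1}t_{k+2}^b)=o(t_{k+1}^{1+b}).\tag{7}$$

**Step 2: The equation in $S^\perp$.** Insert $f^j=u^j+N(u^j)$ into (3) and apply $I-P$. This gives
$$T(z^{k+1}-z^k)+qz^{k+1}-\sigma\sum_{j>k}c_{jk}z^{j+1}=r^k,\tag{8}$$
where $r^k$ collects the terms that contain $N$. By (7), $r^k=O(t_k^{1+\alpha})$. We solve the $Z_0$-component of (8) for $z_0^k$ and the other components for $z_i^{k+1}$. That is, for $k\geq K$ we define
$$\tilde z_0^k:=z_0^{k+1}+T^{-1}\Bigl(qz_0^{k+1}-\sigma\sum_{j>k}c_{jk}z_0^{j+1}-r_0^k\Bigr),$$
$$\tilde z_i^{k+1}:=\frac1q\Bigl(r_i^k+T(z_{i+1}^k-z_{i+1}^{k+1})+\sigma\sum_{j>k}c_{jk}z_i^{j+1}\Bigr),\qquad\tilde z_i^K:=0\qquad(1\le i\le n).$$
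We have $t_k^{1+b'}=o(t_{k+1}^{1+b})$ whenever $b'>b>0$. Together with (7) this shows $\tilde z_i^k=o(t_k^{1+\beta_i})$ for $0\le i\le n$.

**Step 3: The equation in $S$.** Define a linear map on $S$ by
$$A_{k+1}:=-\sigma\sum_{j>k}Pu^{j+1}\frac{(p^j)^T}{\|s^j\|^2}.$$
We apply $P$ to (3) and use $(s^j)^Ts^k=(p^j)^Tp^k+(z^{j+1}-z^j)^T(z^{k+1}-z^k)$. The result is
$$A_{k+1}p^k=-qPu^{k+1}+\hat r^k,\tag{9}$$
where $\hat r^k=O(t_k^{1+\beta_1})$ collects the terms that contain $N$ or the factor $z^{k+1}-z^k$. By (5) and (6), $A_{k+1}-A^*_{k+1}=O(\lambda^kt_{k+1}^\beta)$. Hence $A_{k+1}$ is invertible and $\|A_{k+1}^{-1}\|=O(\lambda^{-k})$. Put $\tilde p^k:=A_{k+1}^{-1}(-qPu^{k+1}+\hat r^k)$. Then (5) yields
$$\begin{aligned}\tilde p^k-p_*^k&=A_{k+1}^{-1}\Bigl(-q(Pu^{k+1}-u_*^{k+1})+\hat r^k-(A_{k+1}-A^*_{k+1})p_*^k\Bigr)\\&=O\bigl(t_kt_{k+1}^\beta+\lambda^{-k}t_k^{1+\beta_1}\bigr)=o(t_k^{1+\beta}).\end{aligned}$$

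**Step 4: Conclusion.** For large $K$ the map $(p^k,z^k)_k\mapsto(\tilde p^k,\tilde z^k)_k$ sends $\mathcal K$ into itself, so it has a fixed point. The fixed point satisfies (8) and (9), hence (3), for all $k\ge K$. We apply Lemma 2 and start the run at a large index divisible by $m$. The claims follow from (6), Lemma 5 and $\|B_{k+1}-B_k\|=\sigma\|f^{k+1}\|/\|s^k\|$. □

*Remark 1* The choice $B=F'(\bar u)$, $S=\mathbb R^n$ gives uniformly linearly independent steps for every $F$ that satisfies Assumption 1, affine mappings included. Since a tail of a run is a run, such runs start in every neighborhood of $(\bar u,F'(\bar u))$. They are thus covered by the standard local convergence theory.

### 3.2 Second case: Broyden's method

If $F$ is twice differentiable at $\bar u$, we write
$$Q(v):=\tfrac12F'(\bar u)^{-1}F''(\bar u)(v,v).$$
By $\rho_m$ we denote the positive root of $\rho^{m+1}=\rho^m+1$. For instance, $\rho_1\approx1.618$, $\rho_2\approx1.466$ and $\rho_3\approx1.380$.

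**Theorem 2** *Let Assumption 1 hold, let $F$ be twice differentiable at $\bar u$ and let $\sigma=1$. Let $B$ be invertible and put $E:=F'(\bar u)^{-1}B-I$. Suppose that $S:=\ker(E)$ has dimension $m\ge1$ and that $\mathbb R^n=S\oplus\operatorname{img}(E)$. Let $\Pi$ be the projection onto $S$ along $\operatorname{img}(E)$, and let $e^0,\ldots,e^{m-1}$ be an orthonormal basis of $S$ with*
$$\kappa_k:=(e^{k+1})^T\Pi\,Q(e^k)\ne0\qquad\text{for all }k.\tag{10}$$
*Then there is a run that cycles through this basis and satisfies*
$$B_k\to B,\qquad\frac{\ln\|u^{k+1}-\bar u\|}{\ln\|u^k-\bar u\|}\to\rho_m .$$

*Proof* **Step 1: The unknowns.** Put $\rho:=\rho_m$, $\beta:=(1-1/\rho)/2$ and $\tau_k:=\exp(-\ell\rho^k)$, where $\ell$ is a large parameter. Let $\mathcal K$ be the set of sequences $(w^k,\xi_k)_{k\ge0}$ in $\mathbb R^n\times\mathbb R$ with
$$(e^k)^Tw^k=0,\qquad\|w^k\|\le\tau_k^\beta,\qquad|\xi_k+\kappa_k|\le|\kappa_k|/2.$$
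In Steps 1 and 2, the symbols $O$ and $o$ refer to $\ell\to\infty$ and are uniform in $k$ and on $\mathcal K$. Define
$$a_k:=\tau_k\quad(0\le k\le m),\qquad a_{k+m+1}:=\xi_ka_ka_{k+m}\quad(k\ge0).\tag{11}$$
Further, put $\eta_k:=a_{k+1}/a_k$, $v^k:=e^k+w^k$, $s^k:=a_kv^k$ and $u^k:=-\sum_{j\ge k}s^j$.

By (10) there is a constant $M$, independent of $\ell$, with $|\ln|\xi_k||\le M$ on $\mathcal K$. Induction based on $\rho^{m+1}=\rho^m+1$ gives
$$\bigl|\ln|a_k|+\ell\rho^k\bigr|\le M(\rho^k-1).\tag{12}$$
Hence $|a_k|=\tau_k^{1+o(1)}$ and $|\eta_k|=\tau_k^{\rho-1+o(1)}$. Since $\rho^m(\rho-1)=1$, we have $|\eta_{k+i}|=\tau_k^{\rho^{i-m}+o(1)}$ for fixed $i$. It follows that
$$a_k=o(\tau_k^\beta),\qquad\frac{a_k}{\eta_{k+i}}=o(\tau_k^\beta)\quad(1\le i<m),\qquad\sum_{j>k+m}|\eta_j|=o(|a_k|).\tag{13}$$

**Step 2: The fixed point equation.** Put $g^j:=-f^j/a_j=e^j+o(1)$ and $\omega_{jk}:=(v^j)^Tv^k/\|v^j\|^2$. After division by $a_k$, equation (3) with $q=0$ becomes
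$$Ew^k+\sum_{i=1}^m\eta_{k+i}\,\omega_{k+i,k}\,g^{k+i+1}=a_kb^k,\tag{14}$$
where
$$b^k:=\frac{N(u^{k+1})-N(u^k)}{a_k^2}-\frac1{a_k}\sum_{j>k+m}\eta_j\,\omega_{jk}\,g^{j+1}=-Q(e^k)+o(1).$$
For the last equality we used (13) and $N(u)=Q(u)+o(\|u\|^2)$.

The linear map $S^\perp\times\mathbb R^m\to\mathbb R^n$, $(z,\mu)\mapsto Ez+\sum_{i=1}^m\mu_ie^{k+i+1}$, is bijective because $\mathbb R^n=S\oplus\operatorname{img}(E)$. For large $\ell$ it remains bijective, with uniformly bounded inverse, if the $e^j$ are replaced by the $g^j$. Thus there is a unique pair $(z^k,\mu^k)\in S^\perp\times\mathbb R^m$ with
$$Ez^k+\sum_{i=1}^m\mu_i^kg^{k+i+1}=b^k.$$
It is of size $O(1)$, and $\mu_m^k=-\kappa_k+o(1)$ since $e^{k+m+1}=e^{k+1}$.

Equation (14) holds if and only if the $S^\perp$-component of $w^k$ is $a_kz^k$ and $\eta_{k+i}\,\omega_{k+i,k}=a_k\mu_i^k$ for $1\le i\le m$. For $i<m$ we have $(v^{k+i})^Tv^k=(e^{k+i})^Tw^k+(w^{k+i})^Tv^k$, and for $i=m$ we have $\eta_{k+m}=\xi_ka_k$. Therefore (14) is equivalent to
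$$w^k=a_kz^k+\sum_{i=1}^{m-1}\Bigl(\frac{a_k}{\eta_{k+i}}\,\mu_i^k\,\|v^{k+i}\|^2-(w^{k+i})^Tv^k\Bigr)e^{k+i},\qquad\xi_k=\frac{\mu_m^k}{\omega_{k+m,k}}.$$
The first right-hand side is orthogonal to $e^k$. It is $o(\tau_k^\beta)$ by (13) and because $\tau_{k+1}^\beta=o(\tau_k^\beta)$. The second right-hand side equals $-\kappa_k+o(1)$. For large $\ell$ the two thus define a map from $\mathcal K$ to $\mathcal K$. Lemmas 3 and 2 provide a run with $B_k\to B$ which, started at an index divisible by $m$, cycles through the basis.

**Step 3: The order.** By (11), the numbers $-\ln|a_k|$ satisfy a linear recurrence with bounded inhomogeneity and characteristic polynomial $\zeta^{m+1}-\zeta^m-1$. The root $\rho>1$ is simple. Every root satisfies $|\zeta|^{m+1}\le|\zeta|^m+1$, hence $|\zeta|\le\rho$. Equality forces $\zeta^m>0$ and thus $\zeta=1+\zeta^{-m}=\rho$. Consequently $-\ln|a_k|=(c+o(1))\rho^k$ as $k\to\infty$, where $c\ge\ell-M>0$ by (12). Since $\|u^k\|/|a_k|\to1$, the claim follows. □

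**Corollary 1** *Let Assumption 1 hold, let $F$ be twice differentiable at $\bar u$ and let $\sigma=1$.*

*1) Let $n\ge2$ and suppose that for some $v$ the vector $F''(\bar u)(v,v)$ is not a multiple of $F'(\bar u)v$. Then for almost every orthonormal basis of $\mathbb R^n$, with respect to Haar measure, there is a run that cycles through it. Its steps are uniformly linearly independent, $B_k\to F'(\bar u)$, and its q-order is $\rho_n$.*

*2) If $F''(\bar u)\ne0$, then the closure of the set of all limits $\lim_kB_k$ of runs is $\{B:\det(B-F'(\bar u))=0\}$.*

*Proof* **Proof of 1):** We apply Theorem 2 with $E=0$ and $\Pi=I$. By hypothesis there are orthonormal vectors $v,w$ with $w^TQ(v)\ne0$. Choosing $e^k=v$ and $e^{k+1}=\pm w$, we see that the real analytic function $\kappa_k$ does not vanish identically on either component of the orthogonal group. Hence (10) holds almost everywhere.

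**Proof of 2):** One inclusion is Lemma 1. For the other, let $E_*$ be singular. Since $Q\ne0$, there are unit vectors $e$ and $\phi$, arbitrarily close to unit vectors in $\ker(E_*)$ and $\ker(E_*^T)$, respectively, such that $\phi^TQ(e)\ne0$ and $\phi^Te\ne0$. The matrix $(I-\phi\phi^T)E_*(I-ee^T)$ is then close to $E_*$ and belongs to the linear space $\{E: Ee=0,\ \phi^TE=0\}$. In this space the matrices $E$ of rank $n-1$ with $I+E$ invertible are dense. For each of them Theorem 2 applies with $m=1$, $e^0=e$ and $\Pi=e\phi^T/(\phi^Te)$. □

## 4 Uniform linear independence forces orthogonality

### 4.1 The main result

**Theorem 3** *Let Assumption 1 hold and let $\sigma\in(0,2)\setminus\{1\}$. Every run with $\liminf_kd_k>0$ has exactly one of the following two properties.*

*1) There holds $\|u^{k+n}-\bar u\|=O(\|u^k-\bar u\|^{1+\alpha})$.*

*2) There holds $\sum_k(1-d_k)<\infty$, and $\|B_{k+1}-B_k\|\asymp\Lambda_i(E_k)\asymp|1-\sigma|^{k/n}$ for $1\le i\le n$.*

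*If $F$ is affine, then 2) holds.*

By Hadamard's inequality, $d_k\to1$ means that any $n$ consecutive normalized steps are asymptotically orthonormal. We deduce the theorem from the following statement, which is proved in sections 4.2 and 4.3.

**Proposition 1** *Let $0<|q|<1$ and $\sigma=1-q$. Let $v^k,w^k\in\mathbb R^n$ be unit vectors, let $\eta_k>0$, and let $A_k$ be invertible matrices with*
$$A_{k+1}=A_kP_k,\qquad P_k:=I-\sigma v^k(v^k)^T,\qquad A_kv^k=\eta_kw^{k+1}.$$
*Suppose that $h_k:=\|v^k-w^k\|$ is summable and that $d_k:=|\det(v^k,\ldots,v^{k+n-1})|$ is bounded away from zero. Then $\sum_k(1-d_k)<\infty$ and $\eta_k\asymp\Lambda_i(A_k)\asymp|q|^{k/n}$ for $1\le i\le n$.*

*Proof of Theorem 3* After discarding finitely many iterates we have $\inf_kd_k>0$. Put $t_k:=\|s^k\|$, $v^k:=\hat s^k$ and $P_k:=I-\sigma v^k(v^k)^T$, so that $\|P_k\|\le1$ and $\|P_k^{-1}\|=1/|q|$. Define
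$$A_k:=E_k+\sigma\sum_{j\ge k}R^j(v^j)^TP_j^{-1}P_{j-1}^{-1}\cdots P_k^{-1}.$$
The series converges since $t_{j+1}/t_j\to0$, and (2) implies
$$A_{k+1}=A_kP_k,\qquad A_k=E_k+O(t_k^\alpha),\qquad A_kv^k=-f^{k+1}/t_k+O(t_k^\alpha).\tag{15}$$
For affine $F$ the error terms vanish.

The equality $\|P_jz\|=\|z\|$ holds only if $z\perp v^j$, and then $P_jz=z$. Hence $\|P_k\cdots P_{k+n-1}\|<1$, and by compactness and $\inf_kd_k>0$ these norms are bounded away from one. Thus there is $\vartheta\in(0,1)$ such that $\|A_k\|$ and $\|E_k\|$ are $O(\vartheta^k)$. In particular,
$$-f^k/t_k=(I+E_k)v^k=v^k+O(\vartheta^k).\tag{16}$$

**Case 1: $A_0$ is singular.** Take a unit vector $\phi$ with $\phi^TA_0=0$. Then $\phi^TA_j=0$ for all $j$, so $\phi^Tf^{j+1}=O(t_j^{1+\alpha})$ by (15). By (16) and $\inf_k d_k>0$ there is $c>0$ such that for each large $k$ some $j\in\{k,\ldots,k+n-1\}$ satisfies $|\phi^Tf^{j+1}|\ge ct_{j+1}$. Since $(t_k)$ is eventually decreasing, 1) follows. For affine $F$ we would have $\phi^Tf^{j+1}=0$, so this case cannot occur.

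**Case 2: $A_0$ is invertible.** Then $\eta_k:=\|A_kv^k\|\ge c|q|^k$ for some $c>0$. Put $w^0:=v^0$ and $w^{k+1}:=A_kv^k/\eta_k$. By (15) and (16), $h_{k+1}=O(\vartheta^k+t_k^\alpha|q|^{-k})$, which is summable. Proposition 1 and (15) now yield 2), because $t_k^\alpha$ decays faster than any geometric sequence.

Finally, 2) implies $t_{k+n}/t_k\asymp|q|^k$, which excludes 1). □

### 4.2 Three estimates

The proof of Proposition 1 runs as follows. A potential function bounds the total failure of the $v^k$ to be singular vectors of $A_k$ (Lemma 6), and this failure controls the inner products of nearby steps (Lemma 7). Both bounds deteriorate if the singular values of $A_k$ drift apart. An approximate conservation law (Lemma 8) will rule this out.

We work under the hypotheses of Proposition 1. The case $n=1$ is trivial, so let $n\ge2$. Let $V_k$, $W_k$ and $U_k$ be the matrices with columns
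$$v^j,\qquad w^j,\qquad P_k\cdots P_{j-1}v^j\qquad(k\le j<k+n),$$
respectively, and put $d_k':=|\det W_k|$. After discarding finitely many terms we have $\inf_kd_k'>0$ and $\sum_k|\ln(d_k'/d_k)|<\infty$. The matrix $U_k$ is $V_k$ times a unit upper triangular matrix, so $|\det U_k|=d_k$. Hence $V_k$, $W_k$, $U_k$ and their inverses are bounded. Moreover,
$$A_kU_k=W_{k+1}\operatorname{diag}(\eta_k,\ldots,\eta_{k+n-1}).\tag{17}$$
In particular, the ordered singular values of $A_k$ agree with the ordered numbers $\eta_k,\ldots,\eta_{k+n-1}$ up to factors that are bounded above and away from zero.

Put $\gamma:=-\ln|q|$ and $\ell_k:=-\ln|\det A_k|=\ell_0+\gamma k$, and define
$$\xi_k:=-\ln\eta_k-\frac{\ell_k}n+\frac{\gamma(n-1)}{2n},\qquad X_k:=\sum_{j<k}\xi_j .$$
Taking determinants in (17) gives
$$X_{k+n}-X_k=\ln\frac{d'_{k+1}}{d'_k}+\ln\frac{d_k'}{d_k}.\tag{18}$$

We collect $X_k,\ldots,X_{k+n-1}$ in a vector $x^k\in\mathbb R^n$ whose entries are indexed modulo $n$, so that $x^k_j=X_j$ for $k\le j<k+n$. The vectors $x^{k+1}$ and $x^k$ differ only in the entry with index $k$, by the amount (18). Therefore
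$$\|x^{k+1}-x^k\|=O(1),\qquad\sum_ax_a^k=O(1).\tag{19}$$
With the cyclic difference $(\nabla x)_a:=x_a-x_{a-1}$ we also have
$$\xi_{j-1}=(\nabla x^k)_j+O(1)\qquad(1\le k\le j\le k+n).\tag{20}$$

**Lemma 6** *Let $H_k:=(A_k^TA_k)^{1/2}$ and $\delta_k:=\|H_kv^k/\eta_k-v^k\|$. Then $\sum_{j<k}\delta_j^2=O(1+\|x^k\|^2)$.*

*Proof* Let $\Phi_k:=\sum_i(\ln\Lambda_i(A_k))^2=\|\ln H_k\|_F^2$. The matrix $P_k^2H_k^2$ is similar to $A_{k+1}^TA_{k+1}$, and $\ln(P_k^{-2})=2\gamma v^k(v^k)^T$. Lemma 4, applied to $P_k^{-2}$ and $H_k^2$, gives
$$\Phi_{k+1}\ge\|\ln H_k-\gamma v^k(v^k)^T\|_F^2=\Phi_k-2\gamma(v^k)^T(\ln H_k)v^k+\gamma^2.$$
Since $\|H_kv^k\|=\eta_k$, we have $\delta_k^2=2-2(v^k)^TH_kv^k/\eta_k$. Applying $\ln t\le t-1$ to the eigenvalues of $H_k/\eta_k$ thus yields $(v^k)^T(\ln H_k)v^k\le\ln\eta_k-\delta_k^2/2$. It follows that the quantity
$$\hat\Phi_k:=\Phi_k-\frac{\ell_k^2}n=\sum_i\Bigl(\ln\Lambda_i(A_k)+\frac{\ell_k}n\Bigr)^2$$
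satisfies
$$\hat\Phi_{k+1}-\hat\Phi_k\ge-2\gamma\ln\eta_k+\gamma^2+\gamma\delta_k^2-\frac{2\gamma\ell_k+\gamma^2}{n}=2\gamma\xi_k+\gamma\delta_k^2 .$$
Summation gives $\gamma\sum_{j<k}\delta_j^2\le\hat\Phi_k-2\gamma X_k$. Finally, $|X_k|\le\|x^k\|$, and $\hat\Phi_k=O(1+\|x^k\|^2)$ by (17) and (20). □

For $k\ge1$ let $\theta_k$ be the largest of the numbers $h_j$ and $|(v^j)^Tv^l|$, where $j,l\in\{k-1,\ldots,k+n\}$ and $0<|j-l|<n$.

**Lemma 7** *There holds $\sum_{j=1}^k\theta_j^2=O(1+\|x^k\|^2)$.*

*Proof* For real sequences we write $r_k\approx r_k'$ if there are constants $C,M$ such that $|r_k-r_k'|\le C\sum_{j=k}^{k+M}(\delta_j+h_j)$ for all $k$. By Lemma 6 and (19) it suffices to prove $(v^k)^Tv^{k+i}\approx0$ for $1\le i<n$. We use induction on $i$. So fix $i$, assume the claim for all smaller positive values, and put $g_k:=(v^k)^Tv^{k+i}$ and $j:=k+i$.

For $z\in\mathbb R^n$ and $r:=H_kv^k/\eta_k-v^k$ we have
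$$(A_kz)^Tw^{k+1}=(H_kz)^T(v^k+r)=\eta_kz^T(v^k+r)+(H_kz)^Tr.$$
Hence
$$\bigl|(A_kz)^Tw^{k+1}-\eta_kz^Tv^k\bigr|\le\delta_k\bigl(\|A_kz\|+\eta_k\|z\|\bigr).\tag{21}$$
We use (21) twice.

- At the index $k$ we take $z=P_k\cdots P_{j-1}v^j$. Then $A_kz=\eta_jw^{j+1}$, and $z^Tv^k\approx qg_k$ by the induction hypothesis.
- At the index $j$ we take $z=P_{j-1}^{-1}\cdots P_k^{-1}v^k$. Then $A_jz=\eta_kw^{k+1}$, and $z^Tv^j\approx g_k/q$ by the induction hypothesis.

Both vectors $z$ are bounded, and $(w^{j+1})^Tw^{k+1}\approx g_{k+1}$. We obtain
$$\frac{\eta_jg_{k+1}-q\eta_kg_k}{\eta_j+\eta_k}\approx0,\qquad\frac{q\eta_kg_{k+1}-\eta_jg_k}{\eta_j+\eta_k}\approx0 .$$
By the reverse triangle inequality these relations remain true if $q$, $g_k$ and $g_{k+1}$ are replaced by their moduli. Adding and subtracting them then gives
$$|g_{k+1}|\approx|g_k|,\qquad\frac{\eta_{k+i}-|q|\eta_k}{\eta_{k+i}+\eta_k}\,\bigl(|g_k|+|g_{k+1}|\bigr)\approx0.\tag{22}$$

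It remains to find, near each $k$, an index at which the last fraction is not small. By (17) we have $\prod_{l=k}^{k+n-1}\eta_l\asymp|q|^k$. Hence there is $c>0$ such that for all $k$ and all $R\in\mathbb N$
$$\prod_{l=k}^{k+n-1}\ \prod_{p=0}^{R-1}\frac{\eta_{l+pi+i}}{\eta_{l+pi}}\ge c\,|q|^{Ri}.$$
One of the $Rn$ factors is at least $c^{1/(Rn)}|q|^{i/n}$. Since $i\le n-1$, we can fix $R$ so large that this number is at least $|q|^{1-1/(2n)}$, which exceeds $|q|$. Thus for each $k$ there is $k'\in[k,k+(R+1)n]$ at which the fraction in (22) is bounded below by a positive constant. The second relation in (22) bounds $|g_{k'}|$, and the first one carries this bound back to $|g_k|$. Hence $g_k\approx0$. □

**Lemma 8** *There is a constant $C$ with the following property. Let $J$ be a nonempty proper subset of the residues modulo $n$, let $G\ge0$ and let $1\le k_1\le k_2$. Suppose that*
$$(\nabla x^k)_b-(\nabla x^k)_a\ge G\qquad\text{for all }a\in J,\ b\notin J,\ k_1\le k\le k_2 .$$
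*Then*
$$\Bigl|\sum_{a\in J}(x_a^{k_2}-x_a^{k_1})\Bigr|\le C\bigl(1+\exp(-G)\,\|x^{k_2}\|^2\bigr).$$

*Proof* We write $j\in J$ if the residue of $j$ belongs to $J$. Let $\omega_k$ be the $|J|$-dimensional volume spanned by the vectors $w^j$ with $k\le j<k+n$ and $j\in J$. Then $d_k'\le\omega_k\le1$. If $k\notin J$, then neither $\omega_k$ nor $\sum_{a\in J}x_a^k$ changes in the passage from $k$ to $k+1$.

Let now $k\in J$ with $k_1\le k<k_2$, and expand $w^k=\sum_{i=1}^n\beta_iw^{k+i}$. Cramer's rule gives $|\beta_n|=d_k'/d'_{k+1}$. From $A_kv^{k-1}=q\eta_{k-1}w^k$ and (17) we obtain
$$\beta_i=\frac{\eta_{k+i-1}}{q\,\eta_{k-1}}\,\bigl(U_k^{-1}v^{k-1}\bigr)_i .$$
We have $U_k=V_k+O(\theta_k)$ and $V_k^TV_k=I+O(\theta_k)$. As the inverses are bounded, this implies $U_k^{-1}=V_k^T+O(\theta_k)$, and so $(U_k^{-1}v^{k-1})_i=O(\theta_k)$ for $i<n$. If $k+i\notin J$, then $i<n$, and (20) and the hypothesis give $\eta_{k+i-1}/\eta_{k-1}=O(\exp(-G))$. Therefore
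$$\beta_i=O(\exp(-G)\,\theta_k)\qquad\text{if }k+i\notin J.$$

Let $\Pi$ be the orthogonal projection onto the orthogonal complement of $\{w^j:k<j<k+n,\ j\in J\}$. Then
$$\frac{\omega_k}{\omega_{k+1}}=\frac{\|\Pi w^k\|}{\|\Pi w^{k+n}\|},\qquad\Pi w^k=\beta_n\Pi w^{k+n}+\sum_{i:\,k+i\notin J}\beta_i\Pi w^{k+i}.$$
Each $\Pi w^{k+i}$ in the last sum is a linear combination of $w^{k+1},\ldots,w^{k+n-1}$ with bounded coefficients. Hence $(\Pi w^{k+n})^T\Pi w^{k+i}=(w^{k+n})^T\Pi w^{k+i}=O(\theta_k)$, and
$$\|\Pi w^k\|^2=\beta_n^2\,\|\Pi w^{k+n}\|^2+O(\exp(-G)\,\theta_k^2).$$
The numbers $\|\Pi w^k\|\geq\omega_k$, $\|\Pi w^{k+n}\|\geq\omega_{k+1}$ and $|\beta_n|$ are bounded away from zero. Taking logarithms gives
$$\ln\frac{d'_{k+1}}{d'_k}=\ln\frac{\omega_{k+1}}{\omega_k}+O(\exp(-G)\,\theta_k^2).$$
We insert this into (18) and sum over $k\in J$, $k_1\le k<k_2$. The terms $\ln(\omega_{k+1}/\omega_k)$ telescope, and the terms $\ln(d_k'/d_k)$ are absolutely summable. Lemma 7 bounds the remaining sum. □

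### 4.3 Proof of Proposition 1

We claim that $(x^k)$ is bounded. Suppose that it is not. For large $T\in\mathbb N$ let $k_T$ be the first index with $\|x^{k_T}\|\ge T$, and consider the discrete path $x^k/T$, $1\le k\le k_T$. By (19) its increments are $O(1/T)$. Along a subsequence of the $T$, the point sets of these paths converge in the Hausdorff distance to a compact set $\Gamma$. By (19), the entries of each point of $\Gamma$ sum to zero.

Choose $x\in\Gamma$ such that $\nabla x$ has as many distinct entries as possible. Then choose $r\in(0,\frac12)$ and $G_0>0$ such that, whenever $(\nabla x)_a<(\nabla x)_b$,
$$(\nabla x')_b-(\nabla x')_a\ge G_0\qquad\text{for all }x'\text{ with }\|x'-x\|\le r.\tag{23}$$
The path passes within $o(1)$ of $x$. Its diameter is at least $1-o(1)$, so it is not contained in the ball of radius $r$ around $x$. Following it forward or backward, we find indices $k',k''\le k_T$ between which it stays in this ball and for which, along a further subsequence,
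$$x^{k'}/T\to x,\qquad x^{k''}/T\to x'\in\Gamma,\qquad\|x'-x\|=r .$$
Put $z:=x'-x$. We make two observations.

First, let $J$ be a nonempty proper sublevel set of $\nabla x$. By (23), Lemma 8 applies between $k'$ and $k''$ with $G=G_0T$. Dividing its conclusion by $T$ and passing to the limit, we get $\sum_{a\in J}z_a=0$. The sum of all entries of $z$ is zero, too. Hence the entries of $z$ sum to zero on each level set of $\nabla x$.

Second, (23) shows that $\nabla x'$ has different values on different level sets of $\nabla x$. By the choice of $x$ it cannot have more distinct entries than $\nabla x$. Hence $\nabla x'$, and therefore $\nabla z$, is constant on each level set of $\nabla x$.

The two observations together give
$$0=\sum_az_a(\nabla z)_a=\frac12\sum_a(z_a-z_{a-1})^2 .$$
So $z$ is constant. As its entries sum to zero, $z=0$, which contradicts $\|z\|=r$.

Thus $(x^k)$ is bounded, and Lemma 7 yields $\sum_k\theta_k^2<\infty$. The matrix $V_k^TV_k$ has unit diagonal and off-diagonal entries of modulus at most $\theta_k$. Hence $1-d_k\le1-\det(V_k^TV_k)=O(\theta_k^2)$, which is summable. By (20) the sequence $(\xi_k)$ is bounded, that is, $\eta_k\asymp|q|^{k/n}$. The claim on the singular values follows from (17). □

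*Remark 2* Theorem 3 concerns $n$ consecutive steps and a constant parameter $\sigma$. We make no claim about uniform linear independence with longer windows or about variable updating sequences.

## 5 Examples

### 5.1 Example 1: A test problem

The first test problem in [10, section 5.2] is
$$F(u)=\begin{pmatrix}u_1+u_2+u_3\\u_2-2(1+u_3)^2+2\\u_1-5u_3\end{pmatrix},\qquad\bar u=0 .$$
We have $\det F'(0)=-10$. For $v=(0,0,1)^T$ we find $F'(0)v=(1,-4,-5)^T$ and $F''(0)(v,v)=(0,-4,0)^T$. By Corollary 1, Broyden's method has runs on this problem with uniformly linearly independent steps, $B_k\to F'(0)$ and q-order $\rho_3\approx1.380$.

In the runs reported in [10], $B_0$ is exact in the two affine rows, which confines all steps after the first to a line. By [11], the runs constructed here must start from a matrix that is inexact in both of these rows.

### 5.2 Example 2: Prescribed directions

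In section 3 the mapping $F$ is given. If $F$ may be designed for the purpose, then there is no restriction on the directions at all. We use the familiar technique of prescribing the iterates and interpolating with bump functions, see for instance [9] for BFGS.

**Lemma 9** *Let $\sigma\in(0,2)$ and let $(v^k)$ be any sequence of unit vectors. Then there are $F\in C^\infty(\mathbb R^n,\mathbb R^n)$ with $F(0)=0$ and $F'(0)=I$, and a run with $\hat s^k=v^k$ for all $k$ and $B_k\to I$.*

*Proof* Let $t_0>0$ be small and put $t_{k+1}:=t_k^{k+2}$, $s^k:=t_kv^k$ and $u^k:=-\sum_{j\ge k}s^j$. For $E=0$ and the unknown values $\nu^k=N(u^k)$, equation (3) reads
$$\nu^k=\nu^{k+1}-q(u^{k+1}+\nu^{k+1})+\sigma\sum_{j>k}c_{jk}(u^{j+1}+\nu^{j+1}).$$
If $\|\nu^j\|\le t_{j+1}$ for all $j$, then the right-hand side has norm at most $(|q|+o(1))t_{k+1}$ as $t_0\to0$, uniformly in $k$. Lemma 3 thus provides a solution with $\|\nu^k\|\le t_{k+1}$.

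Let $\varphi$ be a smooth function with $\varphi(0)=1$ that is supported in the ball of radius $\frac14$, and put
$$N(u):=\sum_k\varphi\bigl((u-u^k)/t_k\bigr)\,\nu^k.$$
The summands have disjoint supports, and the $p$-th derivative of the $k$-th summand is $O(t_k^{k+2-p})$. Hence $N$ is smooth, vanishes to infinite order at zero, and satisfies $N(u^k)=\nu^k$. For small $t_0$ all matrices $B_k$ of Lemma 2 are close to $I$, so that lemma yields the run. □

For $n\ge2$, let $(v^k)$ run periodically through a nonorthogonal basis of unit vectors. Then $d_k$ is a constant in $(0,1)$, so alternative 1) cannot be omitted from Theorem 3.

## 6 Summary

We have studied which limits the Broyden–like matrices can have at a given regular root when the updating parameter is constant. For $\sigma\ne1$, the inclusion (1) is the only restriction on an invertible limit and on the span of the cluster points of the normalized steps. For Broyden's method and $F''(\bar u)\neq0$, the limits are dense among the matrices $B$ for which $B-F'(\bar u)$ is singular. We have not determined exactly which of these matrices are limits.

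Uniformly linearly independent steps exist for every $F$ that satisfies Assumption 1 if $\sigma\ne1$, and for generic $F''(\bar u)$ if $\sigma=1$. For $\sigma\ne1$ the strongest form of this property is nevertheless very restrictive. Unless the iterates have $n$-step q-order at least $1+\alpha$, it forces any $n$ consecutive steps to become orthogonal, and it fixes the r-factor of $B_k\to F'(\bar u)$ at $|1-\sigma|^{1/n}$.
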